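# Querying Priced Information in Parallel: Beyond the Conjunctive Case

Claude

*Autonomous unpublished manuscript*

A database query applies a Boolean function $f$ to the outcomes of $k$ expensive predicates, one for each column. The *deficiency* of an algorithm compares its cost with that of the cheapest set of predicate evaluations that determines the answer. For conjunctions, Carmo et al. proved that the best deterministic deficiency is $k$, both on a single processor and with one preemptive processor per column. We ask whether the two values agree for other queries, and what determines the second one.

They need not agree. For every AND/OR tree, the best deterministic deficiency in the distributed case is exactly the length of the longest decision list obtainable from $f$ by fixing variables. With preemption, it is attained in polynomial time. For a monotone query of sequential deficiency $s$, the distributed value lies between $s$ and $2s-1$, and both ends occur. For non-monotone queries the two values can be $2$ and at least $(k+3)/4$.

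For arbitrary $f$ we define an integer $\beta(f)$, the *ladder number*. With $m$ processors per column and unrestricted computation, the best deterministic and randomized deficiencies both lie between $(1-5\sqrt{k/m})\,\beta(f)$ and $\beta(f)$. The upper bound also holds for one processor, where it refutes a conjecture of Cicalese, Gagie, Laber and Milanič.

Additional Key Words and Phrases: Competitive analysis, decision lists, expensive predicates

## 1. INTRODUCTION

When the predicates of a query are expensive, the response time depends mostly on which attribute values are tested, and when. Carmo et al. [2007] model a relation as a hypergraph and compare an algorithm with one that knows all outcomes but must still verify the answer. For a conjunction of $k$ predicates, the best deterministic ratio is $k$ if one processor does all the work. It is again $k$ if each column has its own preemptive processor and elapsed time is measured. Is this agreement a general law, or a property of conjunctions?

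Consider a table of triples (document, page, image), with $b$ documents, $b$ pages in each document and $b$ images on each page. The query is
$$P_1(\text{document})\wedge\bigl(P_2(\text{page})\vee P_3(\text{image})\bigr),$$
and every test takes unit time. Suppose that just one document satisfies $P_1$, and just one of its pages fails $P_2$. Then $b$ tests per column verify the answer, and three processors can do them in time $b$. An algorithm, however, has to find the document before it knows which pages matter, and the page before it knows which images matter. In the worst case this takes time nearly $3b$. On one processor, the same query admits ratio $2$ on every table.

We show that such chains of waiting determine the distributed ratio of every AND/OR tree, and of every query in the limit of many processors.

### 1.1 Problem Statement

A *query* is a non-constant function $f\colon\{0,1\}^k\to\{0,1\}$. The elements of $[k]=\{1,\dots,k\}$ are *columns*. A set $A\subseteq[k]$ *certifies* an input $z$ if $f$ is constant on the inputs that agree with $z$ on $A$. We write $z^F$ for $z$ with the bits in $F$ flipped.

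An *instance* $(G,\delta,\gamma)$ has three parts.

- The hypergraph $G$ has vertex classes $V_1,\dots,V_k$, with union $V$. Every edge has the form $e=(e_1,\dots,e_k)$ with $e_i\in V_i$. Vertices stand for attribute values and edges for tuples.
- The function $\delta\colon V\to\{0,1\}$ gives the outcomes of the predicates. We put $\delta(e)=(\delta(e_1),\dots,\delta(e_k))$.
- The rational number $\gamma(v)\ge0$ is the time needed to evaluate $v$.

An algorithm knows $f$, $G$ and $\gamma$, and learns $\delta(v)$ when it completes the evaluation of $v$. For $X\subseteq V$ let $X_e=\{i: e_i\in X\}$. The set $X$ *decides* $e$ if $X_e$ certifies $\delta(e)$, and $X$ is an *evaluation* if it decides every edge. An algorithm may stop only when the completed vertices form an evaluation.

In the *sequential case* there is one processor. In the *distributed case* every class $V_i$ has $m$ processors of its own, and communication is free. Carmo et al. consider $m=1$. In the *preemptive* model, work on a vertex may be interrupted and resumed by any processor of its class. In the *non-preemptive* model it may not be interrupted. No vertex is ever on two processors at once. In all cases, the cost is the elapsed time.

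### 1.2 Measuring Algorithms and Queries

Let $T(X)$ be the least time in which all of $X$ can be completed in the model at hand, and let $\mathrm{opt}$ be the minimum of $T(X)$ over all evaluations. The *deficiency* of an algorithm is the least $c$ such that its cost is at most $c\cdot\mathrm{opt}$ on every instance. For a randomized algorithm we take the expected cost.

We denote the infimum of the deficiencies of deterministic algorithms by $D_{\rm seq}(f)$ in the sequential case and by $D_m(f)$ in the distributed case. The randomized analogue of $D_m(f)$ is $R_m(f)$. These definitions put no limit on computation. *All our bounds on $D_m$ and $R_m$ hold both with and without preemption.*

**Definition 1.1.** A *ladder of length $r$* for $f$ consists of an input $z$, an ordered partition $B_1,\dots,B_r$ of $[k]$, and non-empty sets $F_j\subseteq B_j$ such that, writing $A_j=B_1\cup\dots\cup B_j$,

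- (L1) $A_j$ certifies $z^{F_j}$ for every $j\in[r]$;
- (L2) $|F_r|=1$ and $f(z^{F_r})\ne f(z)$.

Its *width* is $\max_j|F_j|$. The *ladder number* $\beta(f)$ is the greatest length of a ladder, and $\lambda(f)$ is the greatest length of a ladder of width $1$.

Thus, if $z$ is read block by block, every block could have settled the value of $f$, but only the last one does.

Call a function $g(y_1,\dots,y_r)$ a *decision list of length $r$* if there is a point $a$ such that $g(a)\neq g(a^{\{r\}})$ and, for $y\ne a$, the value $g(y)$ depends only on the first position where $y$ differs from $a$. These functions are also called nested canalizing; compare [Rivest 1987]. Then $\lambda(f)$ is the length of the longest decision list obtained by fixing some variables of $f$ and ordering the others. Indeed, given a ladder of width $1$, fix the variables outside $\bigcup_jF_j$ as in $z$. Conversely, give each variable of the list its own block and add the fixed variables to $B_1$.

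For monotone $f$, a *minterm* is a minimal set of variables that forces the value $1$ when they are all set to $1$. A *maxterm* is defined likewise with $0$. Their largest sizes are $c_1(f)$ and $c_0(f)$, respectively. An *AND/OR tree* is a formula of AND and OR gates in which every variable appears exactly once, unnegated. For symmetric $f$, the *spread* $\sigma(f)$ is the largest number of consecutive Hamming weights on which $f$ is constant.

### 1.3 Statement of Results

Section 2 treats the sequential case. We give an algorithm of deficiency at most $\beta(f)$, and note that the single-tuple value $\max\{c_0,c_1\}$ for monotone queries extends to tables. We then construct queries with $\beta\le3$ for which the linear programming bound of Cicalese and Laber is arbitrarily large. This refutes the conjecture that their bound is always tight (Theorem 2.6).

Section 3 treats the distributed case. For every query and every $m$,
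$$\bigl(1-5\sqrt{k/m}\bigr)\,\beta(f)\le R_m(f)\le D_m(f)\le\beta(f)$$
(Theorem 3.5). For each $m\ge1$, and so also in the original model, we obtain the following values.

| Query | $D_{\rm seq}$ | $D_m$ |
|---|---|---|
| symmetric | $\sigma$ | $\sigma$ |
| AND/OR tree | $\max\{c_0,c_1\}$ | $\lambda$ |
| complete alternating binary tree, $k=4^h$ | $\sqrt k$ | $2\sqrt k-1$ |
| monotone | $\max\{c_0,c_1\}$ | between $\max\{c_0,c_1\}$ and $c_0+c_1-1$ |
| a non-monotone query $g_k$, odd $k\ge3$ | $2$ | at least $(k+3)/4$ |

In the preemptive model, the distributed upper bounds in this table are attained in polynomial time for each fixed query. For AND/OR trees the formula may be part of the input. For general queries and fixed $m$ we have bounds on $D_m$, but no exact formula.

### 1.4 Related Work

The model is from Carmo et al. [2007], who close by suggesting the study of queries other than conjunctions. Laber et al. [2002] treat conjunctions on two non-preemptive processors. We know of no earlier result for other queries in the distributed model.

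The sequential problem for a single tuple was introduced by Charikar et al. [2002]. Cicalese and Laber [2011] bound its best ratio by a linear programming parameter $\Delta(f)$, and show that the bound is tight for monotone $f$. Cicalese et al. [2011] show that the ratio is $\sigma(f)$ for symmetric $f$. In their Section 5 they conjecture that it equals $\Delta(f)$ for all Boolean $f$.

Erlebach et al. [2021] study parallel queries for sorting, selection and minimum problems on uncertain intervals. They point out that the small witness sets of Bruce et al. [2005] no longer suffice in parallel. Section 3.2.2 uses a stronger property, namely that one witness set serves a tuple throughout the execution.

Algorithm $\mathcal B$ below repeatedly reads a possible certificate. This idea comes from the classical bound on decision tree depth in terms of certificate complexity [Blum and Impagliazzo 1987; Buhrman and de Wolf 2002], and it extends the cover-oriented algorithms of Laber et al. [2002] and Carmo et al. [2007]. Our lower bounds hide a path in a tree, as in pointer chasing [Nisan and Wigderson 1993].

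## 2. THE SEQUENTIAL CASE

We first recall the standard lower bound. We then give two algorithms and apply them to two non-monotone queries.

### 2.1 Lower Bounds

The following argument is that of Charikar et al. [2002] and Carmo et al. [2007].

**Lemma 2.1.** *Suppose that fixing all but $\ell$ variables of $f$ leaves a function that takes one of its values at exactly one point. Then $D_{\rm seq}(f)\ge\ell$ and $\lambda(f)\ge\ell$. In particular, both numbers are at least $\max\{c_0(f),c_1(f)\}$ if $f$ is monotone, and at least $\sigma(f)$ if $f$ is symmetric.*

*Proof.* The restricted function is a decision list, so $\lambda(f)\ge\ell$. Take a single edge, with cost $0$ on the fixed variables and cost $1$ on the others. At the exceptional point, an algorithm must evaluate all $\ell$ vertices of cost $1$. Flip the one it evaluates last. The algorithm still pays $\ell$, and now $\mathrm{opt}=1$.

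For monotone $f$, fix the variables outside a minterm to $0$, or those outside a maxterm to $1$. For symmetric $f$, fix variables so that the possible weights are a longest constant run and one weight next to it. □

### 2.2 Deterministic Algorithms

The first algorithm makes sense in all the models of Section 1.1. In each round it performs the quickest batch that could conceivably finish the job.

> **Algorithm $\mathcal B$**
>
> Start with $K=\emptyset$. While $K$ leaves some edge undecided:
>
> 1. Choose $X\subseteq V\setminus K$ with least $T(X)$ such that $K\cup X$ is an evaluation for some $\delta'$ that agrees with $\delta$ on $K$.
> 2. Complete $X$ in time $T(X)$, and add it to $K$.

**Theorem 2.2.** *In the sequential case, and in the distributed case with or without preemption, Algorithm $\mathcal B$ has deficiency at most $\beta(f)$.*

*Proof.* If $\mathsf E^*$ is an optimal evaluation, then $\mathsf E^*\setminus K$ is always a candidate for $X$. So every round costs at most $\mathrm{opt}$. It remains to show that, if round $r$ is started, then $f$ has a ladder of length $r$.

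Let $e$ be undecided at the start of round $r$. Let $A_0=\emptyset$ and $A_r=[k]$, and for $0<j<r$ let $A_j$ be the set $K_e$ after round $j$. Put $B_j=A_j\setminus A_{j-1}$. Since $A_{r-1}$ does not certify $\delta(e)$, there are an input $z$ agreeing with $\delta(e)$ on $A_{r-1}$ and a column $i\in B_r$ with $f(z)\ne f(z^{\{i\}})$. Put $F_r=\{i\}$.

For $j<r$, let $\delta'$ be the assignment used in round $j$. The input $\delta'(e)$ agrees with $z$ on $A_{j-1}$ and is certified by $A_j$. Let $F_j$ consist of the columns of $B_j$ in which it differs from $z$. Then $A_j$ certifies $z^{F_j}$. Finally, $F_j\ne\emptyset$, because $A_j$ does not certify $z$. □

Call a pair $(A,z)$ *open* if $A$ does not certify $z$. A set $S\subseteq[k]\setminus A$ *closes* this pair if $A\cup S$ certifies some input that agrees with $z$ on $A$. Both notions depend only on the bits of $z$ in $A$.

For an open pair, consider the least total weight of a vector $y\ge0$ on $[k]\setminus A$ that gives weight at least $1$ to every closing set. The parameter $\Delta(f)$ is the maximum of this number over all open pairs.

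**Theorem 2.3** (Cicalese and Laber [2011]; see also [Cicalese et al. 2011, Section 5]). *If $f$ is monotone, then $\Delta(f)=\max\{c_0(f),c_1(f)\}$.*

Their algorithm carries over to tables when combined with the gaps of Carmo et al.

**Lemma 2.4.** *For every query, $D_{\rm seq}(f)\le\Delta(f)$.*

*Proof.* Give every vertex a gap, initially $\gamma(v)$, and let $K$ be the set of evaluated vertices. While some edge $e$ is undecided, take an optimal $y$ for the open pair $(K_e,\delta(e))$. Subtract $\theta y_i$ from the gap of each $e_i\notin K$, with $\theta$ as large as non-negative gaps allow. Then evaluate a vertex of $e$ outside $K$ whose gap is zero.

The total cost is at most the total amount subtracted, which is at most $\Delta(f)\sum\theta$. If $\mathsf E^*$ is an optimal evaluation, then in each step $\mathsf E^*_e\setminus K_e$ closes the pair. So the step subtracts at least $\theta$ from the gaps of $\mathsf E^*$, and $\sum\theta\le\mathrm{opt}$. □

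**Corollary 2.5.** *If $f$ is monotone, then $D_{\rm seq}(f)=\max\{c_0(f),c_1(f)\}$.*

### 2.3 Two Non-monotone Queries

The best ratio for a single tuple is at most $D_{\rm seq}(f)$. So the next theorem, with $q\ge10$, refutes the conjecture of Cicalese et al. [2011].

**Theorem 2.6.** *For every $q\ge4$ there is a query $f_q$ on $3\binom q3$ columns with $D_{\rm seq}(f_q)\le\beta(f_q)\le3$ and $\Delta(f_q)\ge q/3$.*

*Proof.* The columns are the pairs $(U,t)$, where $U$ is a three-element subset of $[q]$ and $t\in U$. For $a\in[q]$ let $S_a=\{(U,t):a\in U\}$. Let $Q_a$ be the set of inputs $x$ such that, for all $(U,t)\in S_a$, we have $x_{U,t}=1$ exactly when $t=a$. Points of different sets $Q_a$ differ in at least $2(q-2)\ge4$ columns.

Define $f_q$ to be $0$ on $\bigcup_aQ_a$, and the parity of the input elsewhere. It is $1$ on the inputs of weight one, so it is not constant. Each $S_a$ closes the pairs $(\emptyset,z)$, and each column lies in three of the sets $S_a$. Adding the $q$ corresponding constraints gives $\Delta(f_q)\ge q/3$.

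Let $C$ be a subcube of positive dimension on which $f_q$ is constant. It has a point of even weight, so the constant is $0$, and its points of odd weight all lie in $\bigcup_aQ_a$. Any two of these odd points are linked inside $C$ by steps that flip two bits. Hence they lie in a single $Q_a$. If $C$ has dimension at least $2$, every free column of $C$ takes both values on the odd points, so no column of $S_a$ is free.

Now suppose that there is a ladder of length $r\ge4$. For $j=1,2,3$, let $C_j$ be the subcube of inputs that agree with $z^{F_j}$ on $A_j$. It has dimension at least $r-j$, and $f_q$ is constant on it. Choose an odd point $x^j\in C_j$, and let $x^j\in Q_{a_j}$. By the previous paragraph, $S_{a_1}\subseteq A_1$ and $S_{a_2}\subseteq A_2$.

If $a_3=a_2$, then $z\in Q_{a_2}$, because $z$ agrees with $x^3$ on $A_2$. So $A_2$ certifies $z$, contrary to (L2). If $a_3\ne a_2$, choose a three-element set $U\supseteq\{a_1,a_2,a_3\}$. Then $x^2$ and $x^3$ differ in the column $(U,a_2)\in S_{a_1}\subseteq A_1$, although both agree with $z$ on $A_1$. Thus $\beta(f_q)\le3$, and Theorem 2.2 completes the proof. □

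The second query will separate the sequential and distributed cases. For odd $k\ge3$, group the first $k-1$ columns into consecutive pairs. Let $g_k(x)=0$ if some pair differs from $11$ and the first such pair is $00$. Otherwise let $g_k(x)$ be the parity of all $k$ bits.

**Lemma 2.7.** $D_{\rm seq}(g_k)=2$.

*Proof.* Fix all variables except $x_1$ and $x_k$, taking $x_2=0$. The resulting function equals $1$ at exactly one point, so $D_{\rm seq}(g_k)\ge2$.

Let $(A,z)$ be open, and let $i$ and $i'$ be the first and last columns outside $A$. By Lemma 2.4, it suffices to show that every closing set meets $\{i,i'\}$. This is clear if at most two columns are outside $A$. Otherwise $i$ belongs to a pair, and $i'$ comes after that pair. All earlier pairs lie in $A$. As $(A,z)$ is open, the first of them that differs from $11$, if there is one, has unequal bits.

Take any $x$ that agrees with $z$ on $A$, and change $x_i$ if necessary so that its pair has unequal bits. The value of $g_k$ is now the parity, whatever $x_{i'}$ is. So no set avoiding $i$ and $i'$ certifies $x$. □

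## 3. THE DISTRIBUTED CASE

Section 3.1 turns any ladder into a family of hard instances. Section 3.2 gives the algorithms, and Section 3.3 compares the bounds for particular classes of queries.

### 3.1 Lower Bounds

Fix a ladder of length $r$ and an integer $b\ge2$. Take the complete $b$-ary rooted tree of depth $r$, and call its elements *nodes*. Every node counts as its own ancestor.

A node at depth $j\ge1$ owns one vertex of $V_i$ for each $i\in B_j$. Those with $i\in F_j$ are its *signal vertices*. Each leaf gives one edge, made of all the vertices owned by its ancestors. All costs are $1$.

Each node $u$ defines an assignment $\delta_u$. The vertices of a node at depth $j$ take their values from $z$ if that node is an ancestor of $u$, and from $z^{F_j}$ otherwise. By *work* we mean processor time, and an algorithm that has stopped is regarded as idle.

**Lemma 3.1.** *Let $u_0,\dots,u_r$ be a path from the root to a leaf.*

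1. *Under $\delta_{u_r}$ we have $\mathrm{opt}\le\lceil b/m\rceil$, even without preemption, and every evaluation contains the signal vertex of $u_r$.*
2. *Let $i<j$, and run a deterministic algorithm on $\delta_{u_i}$ and on $\delta_{u_j}$. If one run completes no signal vertex of $u_{i+1},\dots,u_j$ by time $t$, then the runs coincide up to time $t$.*

*Proof.* The vertices owned by the children of $u_0,\dots,u_{r-1}$ form a set $X$ with $b$ vertices in each class. It contains the whole edge of $u_r$. If another edge $e$ leaves the path at depth $j$, then $X_e\supseteq A_j$, and $\delta_{u_r}(e)$ agrees with $z^{F_j}$ on $A_j$. By (L1), $X$ is an evaluation. The edge of $u_r$ has input $z$, so by (L2) it cannot be decided without the signal vertex of $u_r$.

For part 2, the two assignments differ only at the signal vertices named. □

The next two proofs allow the algorithm to preempt. By Lemma 3.1(1), they therefore apply to both models.

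**Theorem 3.2.** *For every $m\ge1$ and every ladder for $f$,*
$$D_m(f)\ge\sum_{j=1}^r\frac1{|F_j|}.$$
*In particular, $D_m(f)\ge\lambda(f)$.*

*Proof.* Fix a deterministic algorithm. Let $b>4k^2$ be a multiple of $m$, and put
$$h=k\sqrt b,\qquad t_j=\frac{b-2h}{m}\sum_{i=1}^{j}\frac1{|F_i|}.$$
Since $t_r\le kb/m$, any run does at most $k^2b=h^2$ work by time $t_r$.

We choose a path $u_0,\dots,u_r$ such that, in the run on $\delta_{u_j}$ at time $t_j$,

- (a) no signal vertex of $u_j$ is complete, and
- (b) at most $h$ work has been done on the vertices of nodes strictly below $u_j$.

The root satisfies both conditions at time $t_0=0$. Given $u_{j-1}$, follow the run on $\delta_{u_{j-1}}$ until time $t_j$. The work done on signal vertices of children of $u_{j-1}$ is at most
$$h+m|F_j|(t_j-t_{j-1})=b-h.$$
So at least $h$ children have no complete signal vertex. Their subtrees are disjoint, so one of these subtrees has received at most $h^2/h=h$ work. Let $u_j$ be its root. By Lemma 3.1(2), the run on $\delta_{u_j}$ is the same up to time $t_j$, which gives (a) and (b).

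By (a) and Lemma 3.1(1), the cost on $\delta_{u_r}$ exceeds $t_r$, while $\mathrm{opt}\le b/m$. The deficiency is thus at least $(1-2k/\sqrt b)\sum_j1/|F_j|$. Let $b$ tend to infinity. □

**Corollary 3.3.** *For odd $k\ge3$ and every $m\geq1$, we have $D_m(g_k)\ge(k+3)/4$, although $D_{\rm seq}(g_k)=2$.*

*Proof.* Take $z=(1,\dots,1)$. Let the sets $B_j=F_j$ be the $(k-1)/2$ pairs, followed by $\{k\}$. This is a ladder, and $\sum_j1/|F_j|=(k+3)/4$. □

The factor $1/|F_j|$ appears because different columns can search different children. With many processors we can avoid this loss by taking $b=m$. The optimum then takes one time unit, which is also the least time needed to learn the value of a fresh vertex. The proof must now limit what an algorithm gains by working ahead on guesses.

**Theorem 3.4.** *If $f$ has a ladder of length $r$ and width $w$, then*
$$R_m(f)\ge\bigl(1-5\sqrt{w/m}\bigr)\,r.$$

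*Proof.* We may assume that $m>25w$. Put $b=m$ and $\varepsilon=\sqrt{6w/m}<1/2$. Choose a uniformly random path $u_0,\dots,u_r$, and use the assignment $\delta_{u_r}$. Then $\mathrm{opt}\le1$. By Yao's principle [Yao 1977], it suffices to bound the expected cost of a fixed deterministic algorithm.

Divide time into periods $1,2,\dots$ of length $1-\varepsilon$, and let period $0$ end at time $0$. For the analysis only, give each node $v$ an independent threshold $\xi_v$, uniform in $(0,\varepsilon)$. Call $v$ *flagged* once the total work on its signal vertices reaches $\xi_v$. A vertex receives at most $1-\varepsilon$ work in a period. Hence a node that is unflagged at the end of period $t-1$ has no complete signal vertex at the end of period $t$.

Let $J_0=0$. As long as $J_{t-1}<r$, define
$$J_t=\max\bigl(\{J_{t-1}+1\}\cup\{j: u_j\text{ is flagged at the end of period }t\}\bigr).$$
Let $N$ be the index with $J_N=r$. For $1\le t\le N$, no $u_j$ with $j>J_{t-1}$ is flagged at the end of period $t-1$. By Lemma 3.1, this has two consequences:

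- (i) Through period $t$, the run coincides with the run on $\delta_{u_{J_{t-1}}}$.
- (ii) The cost is at least $(1-\varepsilon)N$, since the signal vertex of $u_r$ is incomplete at the end of period $N$.

Fix a sequence $0=j_0<\dots<j_n=r$, and put $a_t=j_t-j_{t-1}$. We claim that
$$\mathbb P\bigl[(J_0,\dots,J_N)=(j_0,\dots,j_n)\bigr]\le\prod_{t:\,a_t\ge2}\frac{mw}{\varepsilon\,m^{a_t}}.\tag{1}$$

For a node $u$ at depth $j_{t-1}$ and a node $v$ below it at depth $j_t$, let $\omega_t(u,v)$ be the work on the signal vertices of $v$ during period $t$ of the run on $\delta_u$. At most $mw$ processors serve these vertices, so $\sum_v\omega_t(u,v)\le mw$.

Condition on the path. If the event in (1) occurs and $a_t\ge2$, then $u_{j_t}$ becomes flagged during period $t$. By (i), its threshold then lies in an interval that is determined by the path and has length $\omega_t(u_{j_{t-1}},u_{j_t})$. The thresholds are independent, so the conditional probability of the event is at most
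$$\prod_{t:\,a_t\ge2}\frac{\omega_t(u_{j_{t-1}},u_{j_t})}{\varepsilon}.$$
Given the path down to depth $j_{t-1}$, the node $u_{j_t}$ is uniform among $m^{a_t}$ nodes. Averaging the factors from the last to the first proves (1).

We have $r-n=\sum_t(a_t-1)$. Moreover, a sequence is determined by its pairs $(j_{t-1},a_t)$ with $a_t\ge2$, and each of the depths $0,\dots,r-1$ starts at most one such pair. Summing (1) with weights $2^{r-n}$ therefore gives
$$\mathbb E\bigl[2^{r-N}\bigr]\le\Bigl(1+\frac{mw}{\varepsilon}\sum_{a\ge2}\frac{2^{a-1}}{m^a}\Bigr)^r\le\exp\Bigl(\frac{4wr}{\varepsilon m}\Bigr).$$
By Jensen's inequality and $4/\ln2<6$, we get $\mathbb E[r-N]\le6wr/(\varepsilon m)=\varepsilon r$. By (ii), the expected cost is at least $(1-\varepsilon)^2r\ge(1-5\sqrt{w/m})\,r$. □

### 3.2 Deterministic Algorithms

**3.2.1 Arbitrary Queries.** Every ladder has width at most $k$. Theorems 2.2 and 3.4 thus show that Algorithm $\mathcal B$ is optimal in the limit, even among randomized algorithms.

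**Theorem 3.5.** *For every query $f$ on $k$ columns and every $m\ge1$,*
$$\bigl(1-5\sqrt{k/m}\bigr)\,\beta(f)\le R_m(f)\le D_m(f)\le\beta(f).$$
*Hence $R_m(f)$ and $D_m(f)$ both tend to $\beta(f)$ as $m\to\infty$.*

Since $\beta(f)\le k$, the separation in Corollary 3.3 has the largest possible order.

**3.2.2 A Polynomial Algorithm for the Preemptive Model.** Algorithm $\mathcal B$ has to solve covering problems that are NP-hard in general. The preemptive algorithm of Carmo et al. avoids them by finishing one tuple before starting the next. That approach has deficiency at least $k$ whenever $f$ depends on all its variables. To see this, take $k$ disjoint edges such that, in the $i$th edge, the $i$th vertex is decisive and costs $1$, and the others cost $0$. We must therefore work on many tuples at once.

A *witness set* for an open pair $(A,z)$ is a subset of $[k]\setminus A$ that meets every closing set. Let $\kappa(f)$ be the least $c$ with the following property. For every $z$ and every chain $A_0\subseteq\dots\subseteq A_n$ with $(A_n,z)$ open, there is one set $W$ of at most $c$ columns such that $W\setminus A_j$ is a witness set for $(A_j,z)$ for all $j$. The set $W=[k]$ always qualifies.

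In a ladder, $(A_{r-1},z)$ is open and $B_j$ closes $(A_{j-1},z)$, where $A_0=\emptyset$. So $W$ must meet every block, and
$$\lambda(f)\le\beta(f)\le\kappa(f).\tag{2}$$

Given the set $K$ of completed vertices, let $\mathrm{LP}(K)$ be the problem of minimizing $\tau$, over $x\colon V\setminus K\to\mathbb R_{\ge0}$, subject to
$$\begin{aligned}
\sum_{i\in W}x(e_i)&\ge1&&\text{for each undecided }e\text{ and each witness set }W\text{ for }(K_e,\delta(e)),\\
\sum_{v\in V_i\setminus K}\gamma(v)x(v)&\le m\tau&&\text{for each }i\in[k],\\
\gamma(v)x(v)&\le\tau&&\text{for each }v\notin K.
\end{aligned}$$
This program uses only values of $\delta$ that are already known. In the algorithm, $p(v)$ is the fraction of $v$ done so far.

> **Algorithm $\mathcal L$**
>
> Start with $K=\emptyset$ and $p=0$. While $K$ leaves some edge undecided:
>
> 1. Find an optimal solution $(x,\tau)$ of $\mathrm{LP}(K)$.
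> 2. Let $\theta=\min\{(1-p(v))/x(v): x(v)>0\}$.
> 3. Within time $\theta\tau$, give each $v\notin K$ an amount $\theta\gamma(v)x(v)$ of work, and add $\theta x(v)$ to $p(v)$.
> 4. Add to $K$ all vertices with $p(v)=1$.

Step 3 is carried out by the wrap-around rule of McNaughton [1959]. This rule schedules preemptive jobs on $m$ processors within time $t$ whenever each job has length at most $t$ and their total length is at most $mt$.

**Theorem 3.6.** *In the preemptive model, Algorithm $\mathcal L$ has deficiency at most $\kappa(f)$. It runs in polynomial time if $f$ is fixed, and also if $f$ is an AND/OR tree given as part of the input.*

*Proof.* Each iteration adds a vertex to $K$, so there are at most $|V|$ iterations. Let $x_t,\tau_t,\theta_t$ be the values in iteration $t$, with $x_t$ extended by zero on $K$.

Let $\mathsf E^*$ be an optimal evaluation. For every undecided $e$, the set $\mathsf E^*_e\setminus K_e$ closes $(K_e,\delta(e))$. So the indicator of $\mathsf E^*\setminus K$ is feasible with $\tau=\mathrm{opt}$, and hence $\tau_t\le\mathrm{opt}$.

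Choose an edge $e$ that is undecided when the last iteration starts. The sets $K_e$ at the starts of the iterations form a chain. Let $W$ be the set that the definition of $\kappa(f)$ provides for this chain and $z=\delta(e)$. Then $\sum_{i\in W}x_t(e_i)\ge1$ for every $t$. With $p$ taken at termination,
$$\sum_t\theta_t\le\sum_{i\in W}\sum_t\theta_tx_t(e_i)=\sum_{i\in W}p(e_i)\le\kappa(f).$$
The cost is at most $\sum_t\theta_t\tau_t\le\kappa(f)\,\mathrm{opt}$.

For fixed $f$, the program has polynomial size. For an AND/OR tree we use the ellipsoid method [Grötschel et al. 1988], so it suffices to find a lightest witness set for each undecided edge. Substituting the known values and simplifying leaves an AND/OR tree, which we may take to be binary. A set is a witness set exactly when it meets all minterms and all maxterms of this tree, that is, when it contains a maxterm and a minterm.

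Let $\mu_1$, $\mu_0$ and $\mu$ be the least weights of a minterm, of a maxterm, and of a set containing one of each. At a leaf, all three equal its weight. For $g\wedge g'$ they are, respectively,
$$\mu_1(g)+\mu_1(g'),\qquad\min\{\mu_0(g),\mu_0(g')\},\qquad\min\{\mu(g)+\mu_1(g'),\ \mu_1(g)+\mu(g')\}.$$
The rules for $g\vee g'$ are dual. This gives the required separation procedure.

Finally, the numbers stay small. The programs do not involve $p$, so each $x_t$ has polynomial encoding length. If $v_t$ is added to $K$ in iteration $t$, then the $\theta_t$ solve the non-singular triangular system $\sum_{t'\le t}\theta_{t'}x_{t'}(v_t)=1$. They too have polynomial encoding length. □

### 3.3 Monotone Queries, AND/OR Trees and Symmetric Queries

By Theorems 2.2 and 3.2 and inequality (2),
$$\lambda(f)\le D_m(f)\le\beta(f)\le\kappa(f)\qquad\text{for all }m\ge1.\tag{3}$$
All upper bounds below are bounds on $\kappa$, so they also apply to Algorithm $\mathcal L$. Call two inputs a *critical pair* if they differ in one column and $f$ takes different values on them.

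**Lemma 3.7.** *If for every critical pair some set of at most $c$ columns certifies both inputs, then $\kappa(f)\le c$.*

*Proof.* Given $z$ and a chain with $(A_n,z)$ open, choose a critical pair $y,y'$ that agrees with $z$ on $A_n$. Let $W$, of size at most $c$, certify both.

Suppose that $S$ closes $(A_j,z)$ and avoids $W$. Let $x$ agree with $z$ on $A_j$ and be certified by $A_j\cup S$. The input equal to $x$ on $S$ and to $y$ elsewhere agrees with $x$ on $A_j\cup S$ and with $y$ on $W$. So $f(x)=f(y)$. Likewise $f(x)=f(y')$, a contradiction. □

**Theorem 3.8.** *For every monotone query $f$ and every $m\ge1$,*
$$D_{\rm seq}(f)\le D_m(f)\le c_0(f)+c_1(f)-1\le2D_{\rm seq}(f)-1.$$

*Proof.* The outer inequalities follow from Corollary 2.5, Lemma 2.1 and (3). For the middle one, let $y,y'$ be a critical pair differing in column $i$, with $f(y)=0$. Take a maxterm among the zeros of $y$ and a minterm among the ones of $y'$. Both contain $i$, and their union certifies both inputs. Now apply Lemma 3.7 and (3). □

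For AND/OR trees the two ends of (3) meet. A *side formula* of a leaf is a subformula that is not on the path from the root to that leaf, but whose parent is. The *size* of a side formula $g$ is $c_1(g)$ if its parent is an AND gate, and $c_0(g)$ if its parent is an OR gate. Let $\ell(f)$ be one plus the maximum, over all leaves, of the total size of the side formulas.

**Theorem 3.9.** *For every AND/OR tree $f$ and every $m\ge1$,*
$$D_m(f)=\lambda(f)=\beta(f)=\ell(f).$$
*In the preemptive model, Algorithm $\mathcal L$ attains this deficiency in polynomial time.*

*Proof.* By (3) and Theorem 3.6, it suffices to show that $\kappa(f)\le\ell(f)\le\lambda(f)$.

Let a critical pair differ in column $i$. Every gate on the path to leaf $i$ has different values on the two inputs. So on both inputs the side formulas under AND gates equal $1$, and those under OR gates equal $0$. In each of the former choose a minterm consisting of ones, and in each of the latter a maxterm consisting of zeros. Together with $i$, these columns certify both inputs, and they number at most $\ell(f)$. Lemma 3.7 gives $\kappa(f)\le\ell(f)$.

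Conversely, take a leaf $i$ that attains $\ell(f)$. By fixing variables, turn each side formula under an AND gate into the conjunction of a largest minterm. Turn each one under an OR gate into the disjunction of a largest maxterm. These choices do not interfere, since the side formulas share no variables.

List the $\ell(f)$ remaining variables from the root downwards, with $i$ last. Let $a$ be $1$ on the chosen minterms, $0$ on the chosen maxterms, and $0$ at $i$. The first deviation from $a$ determines the value of the formula, and flipping $i$ alone changes that value. So we have a decision list of length $\ell(f)$. □

For the query of the introduction, $\ell=3$ and $c_0=c_1=2$. The complete alternating binary tree with $k=4^h$ leaves has $c_0=c_1=2^h$. The side formulas of any of its leaves have sizes $1,1,2,2,\dots,2^{h-1},2^{h-1}$, so $D_m=2\sqrt k-1$. Thus the upper bound in Theorem 3.8 is attained, and conjunctions attain the lower bound.

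For some AND/OR trees, randomization is of almost no use even with one processor per column.

**Corollary 3.10.** *Let $f=\bigvee_{j=1}^p\bigwedge_{i=1}^qx_{j,i}$. Then $D_{\rm seq}(f)=\max\{p,q\}$, $D_1(f)=p+q-1$, and $R_1(f)\ge(1-5/\sqrt q)\,p$. In particular, $R_1(f)/D_1(f)\to1$ when $q\to\infty$ and $q/p\to0$.*

*Proof.* The two equalities follow from Corollary 2.5 and Theorem 3.9. For the inequality, take the instances from the proof of Theorem 3.4 for the disjunction of $p$ variables, with $b=m=q$ and a ladder of length $p$ and width $1$. If a node at depth $j$ is the $i$th child of its parent, move its vertex to column $(j,i)$. Fill all remaining positions of the edges with true vertices of cost $0$.

The children of the path nodes own one unit-cost vertex in each column, so $\mathrm{opt}\le1$ with one processor per column. Any algorithm for the new instances is also an algorithm for the old ones with $q$ processors per column. The bound on the expected cost therefore carries over. □

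Finally, the agreement found by Carmo et al. extends to all symmetric queries.

**Theorem 3.11.** *For every symmetric query $f$ and every $m\ge1$, we have $D_{\rm seq}(f)=D_m(f)=\sigma(f)$.*

*Proof.* Write $\sigma=\sigma(f)$. By Lemma 2.1, Theorem 2.2 and (3), it suffices to prove $\kappa(f)\le\sigma$. A certifying set omits at most $\sigma-1$ columns. Given a chain, order the columns so that every $A_j$ is an initial segment, and let $W$ be the last $\sigma$ columns.

If $A_j$ avoids $W$, then every closing set meets $W$, by the bound on omitted columns. Otherwise $W$ contains all columns outside $A_j$, and again every closing set meets $W$. □

## 4. OPEN PROBLEMS

We leave three questions.

- What is $D_1(f)$ for a general query? For the threshold query $2x_1+2x_2+x_3+x_4+x_5+x_6\ge4$, Theorems 2.2 and 3.2 place it between $9/2$ and $5$.
- Can deficiency $\beta(f)$ be attained in polynomial time for every fixed query in the preemptive model? Algorithm $\mathcal L$ is only shown to attain $\kappa(f)$.
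- Is $D_{\rm seq}(f)\le D_1(f)$ for every query? This holds for monotone and for symmetric queries. By Theorems 2.2 and 3.5, it holds for all queries if $D_1$ is replaced by $\lim_m D_m$.
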